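# Local Search for Correlation Clustering Is Not Smoothed Polynomial

Claude

*Autonomous unpublished manuscript*

## Abstract

Block-coordinate Frank–Wolfe (FW) for correlation clustering is a local search that moves one object at a time. For a fixed number of clusters, a small random perturbation of the weights is known to make such a search stop in quasi-polynomial time from every start. We show that this fails when the number of clusters is free. For every fixed $\alpha>0$, there are weighted complete graphs on which, after Gaussian noise of size $n^{-\alpha}$ is added to every weight, some clustering starts a run of $2^{n^{\Omega(1)}}$ steps with high probability. Each step offers exactly one improving move, so the bound holds for every pivot rule. Improving sequences of length $2^{n^{\Omega(1)}}$ also exist when the weights are pure Gaussian noise.

## Introduction

Correlation clustering partitions objects using pairwise scores of both signs (Bansal, Blum, and Chawla 2004). Much of its appeal is that the number of clusters need not be supplied. It is often optimized by repeatedly moving one object to a better cluster (Elsner and Schudy 2009).

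Thiel, Haghir Chehreghani, and Dubhashi (2019) identified this local search with block-coordinate FW on a tight non-convex relaxation. They proved that the expected FW gap reaches $\epsilon$ within $n\sum|w_{uv}|/\epsilon$ iterations, and observed good performance even with $k=n$ available labels. Their bound leaves open how long it takes to reach an actual local optimum.

The usual explanation for fast termination is smoothed analysis (Spielman and Teng 2004): long runs depend on delicate weights, which a little noise destroys. For two or three labels on a complete graph, noise does give a polynomial bound for all starts and pivot rules (Angel et al. 2017; Bibak, Carlson, and Chandrasekaran 2021).

Here we prove that no such theorem holds for correlation clustering, and that no pivot rule restores it. With many labels, a vertex can make a long tour before revisiting a label. Its total gain on the tour is an integer combination of random weights. The starting clustering can prescribe the tour so that this combination is positive and exponentially small. We use such tours to run a binary counter.

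## Background on Local Search

A clustering assigns each of $n$ vertices one of $k$ labels, some of which may be unused. The objective $f$ is the total weight of the pairs that share a label. Let $C_a$ be the set of vertices with label $a$, and write $w(v,A)=\sum_{u\in A\setminus\{v\}}w_{uv}$. Moving $v$ from $a$ to $b$ has *gain*
$$w(v,C_b)-w(v,C_a).$$
FW local search picks a random vertex and gives it a best label.

A sequence of moves is *improving* if all its gains are positive. It is *forced* if, in addition, every other available move has negative gain at each step. Every single-vertex local search must follow a forced sequence.

**Theorem 1.** *Let $k\le n$ and $\sigma>0$ satisfy $q:=\min\{k,\sigma^{-1/2}\}\ge\log n$. There are weights $\bar w_{uv}\in[-1,1]$ on the complete graph with the following property. If independent $\mathcal N(0,\sigma^2)$ noise is added to every weight, then with probability $1-o(1)$ some clustering starts a forced sequence of at least $2^{\lfloor q^{1/1700}\rfloor}$ moves.*

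The running time is thus superpolynomial once $k$ and $1/\sigma$ exceed a fixed power of $\log n$. If the moves may be chosen, the base weights are unnecessary.

**Theorem 2.** *Let all weights be independent standard Gaussians, and let $k\le n$ with $k\to\infty$. With probability $1-o(1)$ there is an improving sequence of at least $2^{\lfloor k^{1/50}\rfloor}$ moves.*

As in the smoothed upper bounds, the start may depend on the realized weights. We have not optimized the exponents. All size parameters below are assumed sufficiently large.

Both proofs first treat a set of *active* vertices with *fields*: placing $v$ at label $a$ adds a number $h_{v,a}$ to the objective. The fields are later supplied by vertices that never move.

## Tuning with Random Weights

### Signed sums

**Lemma 1.** *Let $X_1,\dots,X_r$ be independent standard Gaussian vectors in $\mathbb R^d$, where $d\le r^{0.1}$. Fix $t$ with $\|t\|_2^2\le r^{1.1}$. With probability $1-e^{-\Omega(r^{0.1})}$, there are signs $\xi_i$ with $\|\sum_i\xi_iX_i-t\|_\infty\le e^{-r^{0.1}}$.*

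*Proof.* Take $\lceil r^{0.1}\rceil$ disjoint groups of indices, of a common even size $\ell\sim r^{0.9}$. For each group we make one trial, using signs that sum to zero inside the group and $+1$ outside it.

Condition on the sum of each group and on the ungrouped vectors. This does not change the law of the balanced signed sums, and it makes the trials independent. Except with probability $e^{-\Omega(r^{0.1})}$, each trial must hit a residual target of squared norm at most $9r^{1.1}$.

Within a group, $Y_\xi=\ell^{-1/2}\sum\xi_iX_i$ is standard Gaussian. It must land in a box of side $2e^{-r^{0.1}}/\sqrt\ell$ whose points have squared norm $O(r^{0.2})$. This has probability $p\ge e^{-O(r^{0.2})}$.

For two balanced sign vectors, let $\rho=\langle\xi,\xi'\rangle/\ell$. The joint density of $(Y_\xi,Y_{\xi'})$ at $(x,x')$, divided by the product of the marginals, is at most
$$(1-\rho^2)^{-d/2}\exp\!\big(|\rho|\,\|x\|_2\|x'\|_2/(1-\rho^2)\big).$$
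On the box this is $O(1)$ when $|\rho|\le r^{-0.2}$. By the hypergeometric tail bound, the other pairs form an $e^{-\Omega(r^{0.5})}$ fraction of all pairs. Hence the number $Z$ of successful sign vectors satisfies
$$EZ^2/(EZ)^2\le O(1)+e^{-\Omega(r^{0.5})}/p=O(1).$$
Each trial therefore succeeds with probability $\Omega(1)$. □

**Realizing fields.** Suppose $r$ couples of inactive objects have independent standard Gaussian weight vectors $Y_i,Y_i'$ to $d\le r^{0.1}/10$ active vertices. Placing one object of each couple at a label creates the field vector
$$\tfrac12\sum_i(Y_i+Y_i')+\tfrac12\sum_i\xi_i(Y_i-Y_i').\tag{1}$$
The sums are independent of the differences. Lemma 1 therefore lets us match any fixed $h$ with $\|h\|_2^2\le r$ to within $e^{-r^{0.1}}$ in each coordinate, with failure probability $e^{-\Omega(r^{0.1})}$.

### Integer flows

Let $G$ be a graph on $N$ vertices with an arbitrarily oriented edge set $\mathcal E$. For $\lambda\in\mathbb R^{\mathcal E}$, put
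$$M\lambda=\sum_{(u,v)\in\mathcal E}\lambda_{uv}w_{uv}(\mathbf 1_u-\mathbf 1_v).$$

**Lemma 2.** *Suppose at least $N|A|/100$ edges leave each vertex set $A$ with $|A|\le N/2$. Let the edge weights be independent Gaussians with variance $1$ and means in $[-N,N]$. With probability $1-O(N^{-2})$, every $t\in\mathbb R^N$ with coordinate sum zero admits $\lambda\in\mathbb Z^{\mathcal E}$ such that*
$$\|\lambda\|_\infty\le N^{10}+N^5\|t\|_\infty,\qquad\|M\lambda-t\|_\infty\le2^{-N}.$$

*Proof.* With probability $1-O(N^{-2})$, all weights satisfy $N^{-4}\le|w_{uv}|\le2N$. Routing along a spanning tree then gives a real solution of $M\lambda^*=t$ with $\|\lambda^*\|_\infty\le N^5\|t\|_\infty$.

Give $\mathbb R^{\mathcal E}$ the Euclidean norm whose square is $N^{-20}\|\lambda\|_2^2+4^N\|M\lambda\|_2^2$. It suffices to find an integer vector within distance $1$ of $\lambda^*$. The squared dual norm of $\zeta$ is
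$$\min_\theta\big(N^{20}\|\zeta-M^\top\theta\|_2^2+4^{-N}\|\theta\|_2^2\big).$$
By the transference theorem of Banaszczyk (1993), the covering radius of a lattice of rank $D$, times the length of a shortest nonzero dual vector, is at most $D/2$. So it suffices to show that every nonzero integer $\zeta$ has dual norm at least $N^2$.

Otherwise there are an integer $\zeta\ne0$ and a $\theta$ with $\|\theta\|_\infty\le N^22^N$ such that
$$|(\theta_u-\theta_v)w_{uv}-\zeta_{uv}|\le N^{-8}\quad\text{on all edges.}$$
Consider the components formed by the edges with $\zeta_{uv}=0$. On each component, $\theta$ varies by at most $N^{-3}$. Thus every edge inside a component has $\zeta_{uv}=0$, and there are at least two components. An edge between components has $|\theta_u-\theta_v|\ge1/(3N)$.

Round $\theta$, with error at most $2N^{-3}$, to a vector $\theta'$ that is constant on components and has entries in $N^{-3}\mathbb Z$. On every edge between components,
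$$|\theta'_u-\theta'_v|\ge\frac1{4N},\qquad\operatorname{dist}\big((\theta'_u-\theta'_v)w_{uv},\mathbb Z\big)\le9N^{-2}.\tag{2}$$
A Gaussian with standard deviation at least $1/(4N)$ has density at most $1+2N$ modulo $1$. So for fixed $\theta'$, the edges satisfy (2) independently, each with probability at most $40/N$.

If $j\ge1$ vertices lie outside a largest component, at least $Nj/200$ edges join different components. There are at most $N^j(3N^52^N)^{j+1}\le8^{Nj}$ possible vectors $\theta'$. The failure probability is at most $\sum_{j\ge1}8^{Nj}(40/N)^{Nj/200}=O(N^{-2})$. □

## Counting with Improving Moves

Our counter has a state $i\in\{0,\dots,m\}$ and bits $a_0,\dots,a_{m-1}$, all initially zero. In a state $i<m$ it performs transition $(i,a_i)$:

- Transition $(i,0)$ sets $a_i=1$ and goes to state $0$.
- Transition $(i,1)$ sets $a_i=0$ and goes to state $i+1$.

Every transition increases
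$$\Psi=(2^{i+1}-2)+\sum_j(2^{j+1}-1)a_j\tag{3}$$
by exactly $1$. The counter therefore makes at least $2^m$ transitions before reaching state $m$. Throughout, $\Delta=4^{-m}$.

*Proof of Theorem 2.* Let $m=\lfloor k^{1/50}\rfloor$ and $N=3m$. The active vertices are a *crowd* of size $N-1$ and one vertex for each bit. With probability $1-o(1)$, their mutual weights are at most $2N$ in absolute value.

Each crowd vertex has a private label for each state, and each bit vertex has a private label for each value. Put $\Delta$ times the first term of (3) as the field on the labels of one crowd vertex, and $\Delta$ times the other terms on the bit labels. The objective on these configurations is $\Delta\Psi$.

A transition from state $i$ has $N$ participants: the crowd and bit vertex $i$. Let $d_u$ be the field at the final label of $u$ minus the field at its initial label, so $\sum_ud_u=\Delta$. Apply Lemma 2 to the complete graph on the participants, with $t_u=\Delta/N-d_u$. It gives $\lambda$ with $\|\lambda\|_\infty\le2N^{10}$. All applications succeed with probability $1-o(1)$.

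To transfer $w_{uv}$ from $u$ to $v$, move $u$ to a new label, let $v$ join it, move $u$ to a second new label, and move $v$ to a third. Apart from fields, these moves contribute $-w_{uv}$ to the gains of $u$ and $w_{uv}$ to those of $v$. Perform the transfers specified by $\lambda$, then send each participant to its final label. The moves of $u$ have total gain
$$d_u+(M\lambda)_u\ge\Delta/N-2^{-N}\ge\Delta/(2N).$$
Each new label belongs to one of the $2m$ transitions, and $u$ visits it at most once during that transition. We can therefore choose its fields so that this total is divided equally among the moves of $u$.

Each vertex makes at most $4N^{11}$ moves per transition. We use at most $N^{14}$ labels, and all fields have absolute value at most $N^{13}$ (unspecified fields are zero). Realize them by (1), with $r=N^{30}$ couples of inactive vertices per label, and put all remaining vertices at one further label. The errors are much smaller than the gains, so the whole run of the counter is improving. □

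## Forcing Every Move

In the preceding construction a vertex may profit by skipping ahead in its tour. To prove Theorem 1, we add *hosts* that make a label attractive only when it is needed. The hosts must be reusable, so their gains need tuning as well.

### Vertices and weights

Set
$$s=2m^{11},\quad N=5s,\quad\beta=N^{-15},\quad\gamma=N^{-24},\quad\nu=N^{-27}.$$
The crowd $U$ consists of five classes $U_1,\dots,U_5$, each numbered from $1$ to $s$. Two vertices in consecutive classes are *partners* if their numbers agree, and form a *transfer pair* otherwise. Fix a vertex $z\in U_3$.

Replace each counter transition by a directed path, called a *track*, with
$$P=2+16N^{10}s(s-1)\le N^{12}$$
arcs. The nodes of the resulting graph are *stations*, and the original counter states are *hubs*. Let $R_{i,a}$ be the first interior station of track $(i,a)$. On odd-numbered arcs of a track, the classes are ordered $U_1,\dots,U_5$. On even-numbered arcs the order is reversed. The first class is *leading* and the last is *trailing*.

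The labels are the stations and one extra label, the *lounge*. For now we restrict the labels that each vertex may use.

- A crowd vertex may use any station.
- Bit $i$ consists of two vertices $b_i,b_i'$, which may use $R_{i,0}$ and $R_{i,1}$.
- A host is either *off*, in the lounge, or *on*, at its own station. Each station $S$ has a *marker* host $y_S$. Each arc $e=(S,T)$ has an *opener* host $o_e$ with station $T$ and a *closer* host $c_e$ with station $S$.

There are at most $N^{13}$ active vertices and at most $N^{13}$ labels. The weights are independent Gaussians with the following means.

| Pair | Mean |
|---|---|
| transfer pair | $\beta N$ |
| partners | $1+\gamma$ |
| any other two crowd vertices | $\gamma$ |
| a marker and a vertex of $U_3$ | $\gamma$ |
| $o_e$ and a leading vertex of $e$; $c_e$ and a trailing vertex of $e$ | $1$ |
| $y_So_e$ and $c_ey_T$, for $e=(S,T)$ | $-N$ |
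| $o_ec_e$ | $-N-s$ |
| any other two hosts | $-2N$ |
| $b_ib_i'$; $zb_i'$; $b_i$ and the opener of the arc into $R_{i,a}$ | $1$ |
| $zb_i$; $b_i'$ and the marker of $R_{i,a}$ | $-1$ |
| all remaining pairs | $0$ |

The standard deviation is $\beta$ for transfer pairs and $\nu$ otherwise. With probability $1-o(1)$, every weight is within $N/2$ standard deviations of its mean. On this event transfer weights exceed $\gamma$, and the noise in a sum of $O(N)$ other weights is $O(N^2\nu)=o(\gamma)$.

A host $x$ has field $0$ in the lounge and field $\tau_x+\sum_{x'\ne x}w_{xx'}$ at its station, where the sum is over hosts and $\tau_x$ is chosen below. Its gain from turning on is then
$$\tau_x+\sum_{x'\ne x\text{ on}}w_{xx'}+w(x,\text{occupants of its station}).\tag{4}$$
The gain from turning off is the negative of (4). The only nonzero field of a bit vertex is $h_{b_i,R_{i,1}}=(2^{i+1}-1)\Delta$.

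### The schedule

The system is *at rest at $S$* if the crowd is at $S$, the only host on is $y_S$, and both vertices of each bit $i$ are at $R_{i,a_i}$. It starts at rest at hub $0$ and follows the counter along the tracks, crossing each arc by Algorithm 1.

**Algorithm 1** Crossing an arc $e=(S,T)$

1. Turn $o_e$ on.
2. Move the first two classes to $T$, followed by a set $A_e\subset U_3$ of size $s/2$.
3. Turn $y_S$ off, $c_e$ on and $o_e$ off, in that order. If $T=R_{i,a}$, move $b_i$ and then $b_i'$ to $R_{i,1-a}$. Turn $y_T$ on.
4. Move the rest of $U_3$ to $T$, followed by the last two classes.
5. Turn $c_e$ off.

On the first two arcs of a track, $z$ is the first vertex of $U_3$ to move. Distribute the other arcs among the transfer pairs, giving each pair $2N^{10}$ odd arcs and $2N^{10}$ even arcs. On such an arc, the pair moves consecutively at the boundary between its classes. We may later *swap* these two moves.

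Prescribe the first and last vertices of $U_3$ on every arc, consistently with these rules. Once $A_e$ is chosen, fix the remaining order within classes arbitrarily.

The occupants of the two labels involved in a scheduled move are the same every time it is executed. Its gain is therefore well defined.

The *support* of a crowd vertex at a station is the sum of the $\pm1$ terms in the table over the occupants, with partners counting $1$.

**Lemma 3.** *Throughout the schedule, a crowd vertex has support at least $1$ at its own station. At rest, it has support $0$ elsewhere. Between steps 1 and 5, it has support at most $0$ outside $\{S,T\}$, and its own station has maximum support. Its supports at $S$ and $T$ are equal when it moves.*

*Proof.* For a leading vertex, the supports at $(S,T)$ are $(1,1)$ from step 1 until its partner moves. Afterwards they are $0$ and at least $1$, since the partner arrives before $o_e$ leaves.

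For a trailing vertex, they are at least $1$ and $0$ until its partner moves. By then $c_e$ is on, so they are $(1,1)$ until step 5.

Every other vertex moves between its two partners, and its supports pass through $(2,0)$, $(1,1)$ and $(0,2)$. Swaps do not reorder partners.

Finally, a complete bit contributes zero to the support of $z$. While a bit is split, it contributes $+1$ at the station of $z$ and $-1$ at a station outside $\{S,T\}$. □

### Making the scheduled moves improving

Let $\delta=\Delta/(30P)$.

**Hosts and bits.** Set $\tau_y=N-\gamma s/2$ for every marker. Choose $\tau_{o_e}$ and $\tau_{c_e}$ so that steps 1 and 5 have gain exactly $\delta$. Let $\chi=1$ if $e$ is the first arc of a track, and $\chi=0$ otherwise. Up to $\delta$ and at most three noise terms, $\tau_{o_e}=N-\chi$ and $\tau_{c_e}=N$.

Apart from noise and terms of size $O(2^{-m})$, all gains in step 3 vanish:

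| Move | Gain |
|---|---|
| $y_S$ off, $y_T$ on | $\mp\big((N-\gamma s/2)-N+\gamma s/2\big)$ |
| $c_e$ on | $N-(N+s)+s$ |
| $o_e$ off | $-\big((N-\chi)-(N+s)+s+\chi\big)$ |
| $b_i$ | $0-(1-1)$ |
| $b_i'$ | $1-1$ |

Pair the unprescribed vertices of $U_3$ into $r=(s-2)/2$ couples $(u_j,u_j')$. Let a sign $\xi_j$ select the member that goes into $A_e$. Each of the at most six vertices $x$ moving in step 3 has gain
$$B_x\pm\tfrac12\sum_j\xi_j(w_{xu_j}-w_{xu_j'}).$$
The differences are independent $\mathcal N(0,2\nu^2)$ variables. The terms $B_x$ depend only on the corresponding sums and on other weights, so they are independent of the differences. Each $B_x$ is Gaussian with mean $O(2^{-m})$ and variance $O(N\nu^2)$.

Apply Lemma 1 with target $t_x=\sqrt2(\delta-B_x)/\nu$. Its norm condition fails with probability $e^{-N^{\Omega(1)}}$, and $e^{-r^{0.1}}=o(\delta)$. By a union bound over the arcs, with probability $1-o(1)$ we can choose all sets $A_e$ so that every host move and bit move has gain in $[\delta/2,2\delta]$. Swaps do not affect these gains.

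**The crowd.** Give every crowd vertex the same field $\kappa_i$ at hub $i$, where
$$N\kappa_i=(2^{i+1}-2)\Delta-\big(w(y_i,U)-\gamma s\big).$$
Then $\kappa_i=o(\gamma)$, and the objective at rest at a hub is a constant plus $\Delta\Psi$. Each track therefore has total gain $\Delta$.

Fix a track, and let $g_u$ be the total gain of the moves of $u\in U$ along it. This does not depend on the fields at interior stations. The $6P+2$ host and bit moves gain at most $\Delta/2$ in total. So the average $\bar g$ of the $g_u$ lies in $[\Delta/(2N),\Delta/N]$.

Before any swaps, $|g_u|\le4PN\gamma$. Indeed, supports contribute zero by Lemma 3. Transfer weights cancel between odd and even arcs, because the class order is reversed. The other weights contribute at most $3N\gamma$ per move.

Swapping a transfer pair $(u,v)$ changes the vector $g$ by $\pm2w_{uv}(\mathbf 1_u-\mathbf 1_v)$. Both signs are available, $2N^{10}$ times each.

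The graph of transfer pairs has the expansion required by Lemma 2. To see this, let $A$ have density $x_j$ in $U_j$, with $|A|\le N/2$, and put
$$F=\sum_{j=1}^4\big(x_j(1-x_{j+1})+x_{j+1}(1-x_j)\big).$$
We have $F\ge\max x_j-\min x_j$. Since $\min x_j\le1/2$, also $F\ge\min x_j$. Thus $F\ge|A|/(2N)$, and at least $s^2F-2|A|\ge N|A|/100$ transfer pairs leave $A$.

Apply Lemma 2 to the weights $w_{uv}/\beta$, with $t_u=(\bar g-g_u)/(2\beta)$. Here $\|t\|_\infty\le3PN\gamma/\beta\le3N^4$, so $\|\lambda\|_\infty\le2N^{10}$. The available swaps therefore achieve
$$|g_u-\bar g|\le2\beta\,2^{-N}\le\Delta/(4N)\qquad\text{for all }u.$$
The event in Lemma 2 covers all targets, and hence all tracks.

Now choose the fields of $u$ at the interior stations so that each of its moves gains $g_u/P>0$. Supports cancel in each move, so consecutive fields differ by $O(N^2\beta)$. All crowd fields are consequently $O(PN^2\beta)=O(1/N)$.

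Every scheduled move now has gain between $\Delta/(4NP)$ and $\Delta$. Note that $\Delta=o(\gamma)$.

### Excluding the other moves

Call a move a *reversal* if it undoes a scheduled move, with the same other occupants at both labels. Its gain is exactly the negative of the scheduled gain.

**Lemma 4.** *Throughout the schedule, every allowed move other than the next scheduled move is a reversal or has gain at most $-\gamma/2$.*

*Proof.* **Crowd vertices.** The field of $u$ at a station, plus its weight to the occupants, is its support plus $o(1)$. By Lemma 3, we need only consider moves between $S$ and $T$, between steps 1 and 5.

Compare the preference of $u$ for $T$ over $S$ with its value at the scheduled move of $u$, which lies in $(0,\Delta]$. The support contribution is at most zero before that move and at least zero after it.

The contribution of the transfer weights and the $\gamma$ terms is nondecreasing in time. It rises by at least $\gamma$ at every move of another crowd vertex. If $u\in U_3$, it also rises by $\gamma$ at both marker moves. Within steps 2–4, the moves immediately before and after that of $u$, when they exist, are of these kinds.

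The remaining noise is $o(\gamma)$. So the preference is at most $-\gamma/2$ until it is the turn of $u$. Immediately after $u$ moves, going back is a reversal. From then on the preference is at least $\gamma/2$.

**Hosts.** Call the pairs $y_So_e$, $o_ec_e$ and $c_ey_T$ adjacent. The last term of (4) is at most $s+2$, and $\tau_x\le N+o(1)$. Thus turning a host on loses at least $N/2$ if two hosts are already on, or if a non-adjacent host is on. Turning off the only host that is on also loses at least $N/2$. We check the remaining moves according to the set of hosts that are on.

- $\{y_S\}$. Turning on the closer of an incoming arc is a reversal, since its station is empty. At a hub, the opener of the wrong outgoing track finds no bit at its station and has gain $-1+o(1)$.
- $\{y_S,o_e\}$. Turning $o_e$ off is initially a reversal. Once a leading vertex has moved, it has gain at most $-1+o(1)$. Before step 2 ends, more than $s/2$ vertices of $U_3$ are at $S$, so turning $y_S$ off has gain at most $-\gamma+o(\gamma)$.
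- $\{o_e\}$ or $\{o_e,c_e\}$. The two remaining moves are the next scheduled move and the reversal of the previous one.
- $\{c_e\}$. Turning $o_e$ on is initially a reversal, and has gain $-1+o(1)$ after $b_i$ leaves. Turning $y_T$ on has gain $-1+o(1)$ while $b_i'$ is at $T$.
- $\{c_e,y_T\}$. Turning $y_T$ off is initially a reversal. Once another vertex of $U_3$ has arrived, it has gain at most $-\gamma+o(\gamma)$. Turning $c_e$ off has gain at most $-1+o(1)$ until the last trailing vertex leaves.

**Bits.** The two vertices of a bit hold each other in place with margin $1-o(1)$, except during the first two arcs of one of its tracks.

On the first arc, the opener arrives before $z$. Hence $b_i$ keeps a margin of at least $1-o(1)$ until the opener leaves, at which point it is scheduled to move. The vertex $b_i'$ keeps its margin until $b_i$ leaves.

Immediately after either move, undoing it is a reversal. After both moves, $b_i$ again has margin at least $1-o(1)$. For $b_i'$, the attraction of $z$ at the old station is cancelled by the marker, which turns on next. On the second arc, $z$ leaves before that marker turns off. □

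### Removing the fields

*Proof of Theorem 1.* Take $m=\lfloor q^{1/1700}\rfloor$. Add $N^{16}$ to the field of every allowed vertex–label pair, and give all other pairs field zero. The previous fields are at most $N^{15}$ in absolute value, and the total absolute weight between an active vertex and the others is $O(N^{14})$. Moving to a disallowed label now loses at least $N^{16}/2$, so we can drop the restrictions.

A *dimer* is a pair of new vertices whose mutual weight has mean $K=N^{200}$. Its vertices have independent $\mathcal N(0,1/2)$ weights to the active vertices. All other new weights have standard deviation $\nu$, and mean zero unless specified.

For each label, introduce $N^{140}$ couples of dimers. Use (1) to place one dimer from each couple at that label, and put each unused dimer in a cluster of its own. The desired fields depend only on weights among active vertices, so they are independent of the new weights. With probability $1-o(1)$, all fields are realized to within $e^{-N^{14}}$. This is too small to change the sign of any gain considered above.

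An active vertex has weight $O(N)$ to an unused dimer, and so loses by joining it. A dimer vertex that moves loses about $K$, which exceeds the total absolute value of its other weights so far.

We have used at most $N^{154}\le q-2$ vertices. Put the remaining vertices in one more cluster, with mean weight $K$ inside it and $-K$ to all other vertices. Since $K/\nu\ge q\ge\log n$, all these weights have the signs of their means with probability $1-o(1)$. Entering or leaving this cluster then has negative gain.

The clustering uses at most $k$ labels, and the whole schedule is forced. It contains at least $2^m$ moves.

Finally, divide all weights by $2K$. Their means now lie in $[-1/2,1/2]$, and their standard deviations lie between $N^{-227}/2\ge q^{-2}\ge\sigma$ and $1/(2q)$. We may therefore write each weight as $\bar w_{uv}+\sigma Z_{uv}$, where $\bar w_{uv}$ is Gaussian and $Z_{uv}$ is an independent standard Gaussian. With probability $1-o(1)$, all $\bar w_{uv}$ lie in $[-1,1]$. By averaging, some fixed such $\bar w$ has conditional success probability $1-o(1)$. □

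**Consequence for the FW gap.** At a clustering, the FW gap is the sum over vertices of their best gains, with staying in place counted as zero. After rescaling, every scheduled gain exceeds $\epsilon=8^{-m}$. Reaching gap $\epsilon$ on these instances therefore takes at least $2^m=\epsilon^{-1/3}$ iterations. So even after smoothing, the guarantee of Thiel, Haghir Chehreghani, and Dubhashi cannot be replaced by one that is polynomial in $n$, $1/\sigma$ and $\log(1/\epsilon)$ and holds for all starts.

## Related Work

Without noise, exponentially long runs under every pivot rule are classical for local max-cut (Schäffer and Yannakakis 1991). With noise, local max-cut takes quasi-polynomial time on every graph (Etscheid and Röglin 2017; Chen et al. 2020) and polynomial time on complete graphs (Angel et al. 2017).

Bibak, Carlson, and Chandrasekaran (2021) studied max-$k$-cut, which is our problem with negated weights. They proved a polynomial bound for $k=3$ on complete graphs, and a bound with exponent $O(k\log n)$ in general. Theorem 1 shows that superpolynomial growth is unavoidable when $k$ grows. Boodaghians, Kulkarni, and Mehta (2020) obtained bounds exponential in $k$ for network coordination games. They perturb every payoff entry separately, and our result does not address that model.

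The closest lower bound is due to Michel and Scott (2023). They constructed smoothed max-cut instances with improving sequences of length $2^{\Omega(\sqrt n)}$ when up to three vertices may move at once. To our knowledge, Theorem 1 is the first superpolynomial smoothed lower bound for single-vertex moves in these partitioning problems.

Our tuning tools build on known ideas. Exponentially accurate random subset sums were studied by Lueker (1998), and Lemma 1 uses a second-moment argument of the kind applied to Gaussian vectors by Turner, Meka, and Rigollet (2020). Lemma 2 is a quantitative Kronecker-type statement obtained from lattice transference.

## Conclusion

We showed that perturbing the weights does not make local search for correlation clustering run in polynomial time, even on complete graphs and with the best choice of moves. The obstruction comes from having many labels, the same freedom that lets the method choose its number of clusters.

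Our starting clusterings are carefully chosen, so the result is consistent with fast convergence from random starts. A polynomial guarantee in that setting would have to use the initialization. We leave that question open, along with polynomial smoothed bounds for fixed $k\ge4$.

## References

Angel, O.; Bubeck, S.; Peres, Y.; and Wei, F. 2017. Local max-cut in smoothed polynomial time. In *STOC*.

Banaszczyk, W. 1993. New bounds in some transference theorems in the geometry of numbers. *Mathematische Annalen* 296:625–635.

Bansal, N.; Blum, A.; and Chawla, S. 2004. Correlation clustering. *Machine Learning* 56:89–113.

Bibak, A.; Carlson, C.; and Chandrasekaran, K. 2021. Improving the smoothed complexity of FLIP for max cut problems. *ACM Transactions on Algorithms* 17(3).

Boodaghians, S.; Kulkarni, R.; and Mehta, R. 2020. Smoothed efficient algorithms and reductions for network coordination games. In *ITCS*.

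Chen, X.; Guo, C.; Vlatakis-Gkaragkounis, E. V.; Yannakakis, M.; and Zhang, X. 2020. Smoothed complexity of local max-cut and binary max-CSP. In *STOC*.

Elsner, M., and Schudy, W. 2009. Bounding and comparing methods for correlation clustering beyond ILP. In *Workshop on Integer Linear Programming for Natural Language Processing*, 19–27.

Etscheid, M., and Röglin, H. 2017. Smoothed analysis of local search for the maximum-cut problem. *ACM Transactions on Algorithms* 13(2).

Lueker, G. S. 1998. Exponentially small bounds on the expected optimum of the partition and subset sum problems. *Random Structures & Algorithms* 12(1):51–62.

Michel, L., and Scott, A. 2023. Superpolynomial smoothed complexity of 3-FLIP in Local Max-Cut. arXiv preprint.

Schäffer, A. A., and Yannakakis, M. 1991. Simple local search problems that are hard to solve. *SIAM Journal on Computing* 20(1):56–87.

Spielman, D. A., and Teng, S.-H. 2004. Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. *Journal of the ACM* 51(3):385–463.

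Thiel, E.; Haghir Chehreghani, M.; and Dubhashi, D. 2019. A non-convex optimization approach to correlation clustering. In *AAAI*.

Turner, P.; Meka, R.; and Rigollet, P. 2020. Balancing Gaussian vectors in high dimension. In *COLT*.
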